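\documentclass[10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\def\IR{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE \bf Almost-everywhere prescribed-time convergence of strongly accessible systems with input constraints: A singular initial gain approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing prescribed-time controllers with bounded inputs certify only part of what the actuators can achieve. We show that the gap can be closed by letting the feedback gain be singular at the \emph{initial} time. Consider a smooth, forward complete control-affine system of dimension at least two, whose inputs lie in a compact convex neighborhood of zero. Let $K$ be a compact set on which one input vector field does not vanish and the strong accessibility rank condition holds. We prove that any strict finite-horizon specification that can be met in open loop from each state of $K$ is met by a single continuous memoryless feedback, from all states of $K$ outside finitely many quadrics. The feedback is smooth for $t>0$, and its gain is $O(1/t)$. Consequently, every deadline larger than the open-loop minimum time of $K$ is achieved from almost every state of $K$. The target may be a compact smooth set that the input can strictly enter, or a strongly accessible, small-time locally controllable equilibrium. An example shows that the order $1/t$ cannot be improved: for a controllable Duffing oscillator, every feedback with initial gain $o(1/t)$ fails on an open set, whatever the deadline.
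\end{abstract}

\section{Introduction}

Many control tasks combine a deadline, a region that the state must not leave, and actuators of limited strength. Prescribed-time control handles the deadline $T$ with a gain that grows without bound as $t\to T$ \cite{song}. Under an input bound, each compact set $K$ of initial states has a minimum time $T^*(K)$ that no controller can beat. The basic question is how close a continuous feedback can come to this limit.

Garg, Arabi and Panagou \cite{gap} combine a time transformation with Sontag's formula. They obtain a continuous bounded controller on a sublevel set of a control Lyapunov function (CLF) $V$, assuming quadratic bounds and that $L_gV$ does not vanish outside the target. Gadginmath, Allibhoy and Pasqualetti \cite{tubes} compute the least deadline compatible with a given constricting barrier. Xie and Zhou \cite{xie} treat linear systems without exponentially unstable modes, for all sufficiently large deadlines. None of these results gives every deadline $T>T^*(K)$.

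For nonlinear systems the difficulty is topological, because neighboring states may have to take different routes. The usual remedy is discontinuous feedback \cite{clss}. The patchy feedbacks of \cite{ab,bp} are nearly optimal, and their discontinuities are present at all times. Averaging open-loop controls gives a measurable feedback that succeeds almost surely along suitably selected solutions \cite{ela}. Coron \cite{coron95} obtains continuous finite-time feedback, locally, when the steering controls can be chosen continuously in the initial state. For asymptotic stabilization of driftless systems, one can keep smoothness by giving up a null set \cite{rifford}. With a deadline this alone does not help. If $x(T)$ depends continuously on $x(0)$, the successful initial states form a closed set, so success almost everywhere in a ball forces success everywhere in it.

In this paper, we show that the obstruction can be confined to a null set of states at the single instant $t=0$. We assume that the dimension is at least two and that, on $K$, one input field does not vanish and the strong accessibility rank condition holds. Theorem~\ref{thm:main} then realizes any open-loop feasible open specification by a continuous feedback that is smooth for $t>0$ and has gain $O(1/t)$. Every state of $K$ has a successful closed-loop solution, and outside finitely many quadrics this solution is unique. Theorem~\ref{thm:pt} deduces exact convergence, in the same sense, for every $T>T^*(K)$ and two classes of targets. Theorem~\ref{thm:sharp} gives a planar example in which neither the order $1/t$ nor the dimension of the exceptional set can be reduced.

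Unlike \cite{gap,tubes}, we need no Lyapunov or barrier function on $K$. Unlike \cite{ab,bp,ela}, the feedback is continuous. The price is that the result is an existence theorem, built from finitely many open-loop controls, and not a closed-form law. The closest earlier phenomenon that we know is Mather's graph property. For Tonelli Lagrangians, which correspond to fully actuated systems without input bounds, optimal interpolations follow a vector field that is locally Lipschitz on the open time interval \cite{bb}. Here drift, underactuation and input bounds are allowed, and the specification need not come from a variational problem.

The main new step is Lemma~\ref{lem:sort}, which uses one input to gather the initial states into small, well-separated clusters. Its centers resemble the dense forests of \cite{sw}. The other tools are adaptations of known ones: universal nonsingular controls \cite{sontag,coron94}, fields of extremals, and the separation of trajectories by general position as in \cite{coron95}.

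Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:design} presents the design and the main results, Section~\ref{sec:ex} gives the example, and Section~\ref{sec:concl} concludes. The lemmas are proved in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}

Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $K_\rho$ for the closed $\rho$-neighborhood of $K$, and $e_i$ for the standard basis of $\IR^m$. The Lie bracket is $[X,Y]=(DY)X-(DX)Y$. We consider
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in\IR^n,\quad u\in U,
\end{equation}
under the following standing hypotheses:
\begin{itemize}
\item $n\ge2$, and $f$ and $g=(g_1,\dots,g_m)$ are smooth;
\item $U\subset\IR^m$ is compact and convex, with $0$ in its interior;
\item the system is forward complete, in the sense that trajectories from a bounded set stay in a bounded set on bounded time intervals.
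\end{itemize}
By the last hypothesis, we may cut off $f$ and $g$ outside a large ball without changing the trajectories of interest. In the proofs they therefore have compact support. We let $M$ be a bound on $|f+gu|$ for $u\in U$, and $\Phi_t$ the flow of $f$.

Let $\mathcal U$ be the set of measurable controls $[0,T]\to U$, with the $L^1$ metric. Smooth controls are dense in $\mathcal U$. The trajectory depends continuously on $(x_0,u)\in\IR^n\times\mathcal U$ in the uniform norm.

\begin{Definition}
A \emph{specification} is an open set $\mathcal S\subset\IR^n\times\mathcal U$. A state $x_0$ is \emph{feasible} if $(x_0,u)\in\mathcal S$ for some $u$. A closed-loop solution \emph{meets} $\mathcal S$ if its initial state and its input signal form a pair in $\mathcal S$.
\end{Definition}

Examples are staying in an open set, visiting open sets in given time windows, and strict bounds on continuous costs, together with finite conjunctions and disjunctions of these.

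\begin{Definition}
A set $Z\subset\IR^n$ is \emph{thin} if it is compact and lies in finitely many quadrics, that is, zero sets of nonzero polynomials of degree at most two. The class $\mathcal F(Z,T)$ consists of the continuous, compactly supported maps $k:[0,T]\times\IR^n\to U$ that are smooth outside $\{0\}\times Z$ and satisfy, for some $C$,
\begin{equation}\label{gain}
\|\partial_xk(t,x)\|\le C/t,\qquad 0<t\le T,\ x\in\IR^n.
\end{equation}
\end{Definition}

A thin set has dimension at most $n-1$, and hence measure zero. For $k\in\mathcal F(Z,T)$, the closed-loop solution from any $x_0\notin Z$ is unique.

\begin{Remark}
The transformation used in \cite{gap} stretches only the final end of $[0,T)$. The transformation $t=\theta(\varsigma)=T/(1+e^{-\varsigma})$, $\varsigma\in\IR$, stretches both ends, and $\theta'=t(T-t)/T$. Thus \eqref{gain} makes the transformed gain $\theta'\partial_xk$ bounded as $\varsigma\to-\infty$.
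\end{Remark}

A control is \emph{regular at $x$} if the linearization along its trajectory from $x$ is controllable. Equivalently, the only solution of
\begin{equation}\label{adj}
\dot\lambda=-\big(\partial_x(f+gu)\big)^\top\lambda
\end{equation}
with $g(x(t))^\top\lambda(t)\equiv0$ is $\lambda=0$.

\section{Prescribed-time Control Design}\label{sec:design}

\begin{Problem}\label{P1}
Given a compact set $K$, a closed target $S$, an open safe set $O\supset S$ and a deadline $T$, find a continuous feedback $u=k(t,x)\in U$ whose solutions from $K$ satisfy
\begin{equation}\label{goal}
x(t)\in O\ \ \forall t\ge0,\qquad x(t)\in S\ \ \forall t\ge T.
\end{equation}
\end{Problem}

For $O=\IR^n$ this is the problem posed in \cite{gap}. Let $T_{\min}(x)$ be the infimum of the times in which $x$ can be steered to $S$, inside $O$, by a control with values in $U$. Put
\[
T^*(K)=\sup_{x\in K}T_{\min}(x).
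\]
If $T<T^*(K)$, then from some state of $K$ no control achieves \eqref{goal}.

Our main assumption concerns the initial states only.

\begin{Assumption}\label{as}
At every $x\in K$:
\begin{itemize}
\item[(A1)] $g_1(x)\neq0$;
\item[(A2)] the brackets $[X_1,[X_2,\dots,[X_l,g_i]\dots]]$, with $l\ge0$ and $X_j\in\{f,g_1,\dots,g_m\}$, span $\IR^n$.
\end{itemize}
\end{Assumption}

Both conditions are open in $x$. Outside the target, (A1) follows from the hypothesis on $L_gV$ in \cite{gap}. Condition (A2) is the strong accessibility rank condition \cite{sj}, which is not used in \cite{gap}.

The controller acts in three stages. It gathers the states into clusters, contracts each cluster almost to a point, and then gives each cluster its own open-loop control. The clusters never meet, so the current state determines which control applies and no memory is needed. The first stage uses only (A1).

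\begin{Lemma}\label{lem:sort}
Let $K$ be compact, $\rho>0$, and $g_1\ne0$ on $K_\rho$. Fix $R\ge10$ and $L=R(4R+6)^n$. For all small $\delta>0$, with $t_1=\sqrt{\delta\log L}$, there exist
\begin{itemize}
\item a finite set $P\subset K_\rho$ with pairwise distances at least $R\delta$,
\item compact sets $V_p\subset B(p,3L\delta)$, $p\in P$, that cover $K$,
\item a thin set $Z$ and a feedback in $\mathcal F(Z,t_1)$,
\end{itemize}
with the following property. For each $p\in P$ there is a continuous family of closed-loop solutions $x_p(t;x_0)$, starting at the points $x_0\in V_p$, such that
\[
|\Phi_{-t_1}(x_p(t_1;x_0))-p|\le4\delta.
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

The ratio of the spacing of the clusters to their size can thus be made as large as we wish. This leaves room for the second stage, which uses only (A2).

\begin{Lemma}\label{lem:reg}
Let (A2) hold on a compact set $Q$, and let $\sigma,\varepsilon>0$. There are $\mu>0$ and a smooth control $\bar u$, supported in $(0,\sigma)$ with $|\bar u|\le\varepsilon$, such that every control $u$ on $[0,\sigma]$ with $\sup|u-\bar u|\le\mu$ is regular at every point of $Q$.
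\end{Lemma}
\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

\begin{Lemma}\label{lem:funnel}
Let (A2) hold on a compact set $Q$. For all small $\tau>0$ there are a continuous control $\bar u:[0,\tau]\to U$ and constants $r,\Gamma>0$ with the following property. Let $z\in Q$, and let $\bar x_z$ be the trajectory from $z$ under $\bar u$. There is a continuous feedback $\kappa_z:[0,\infty)\times\IR^n\to U$, zero for $t\ge\tau$ and smooth except at $(\tau,\bar x_z(\tau))$, whose solutions with $|x(0)-z|\le r$ satisfy $x(\tau)=\bar x_z(\tau)$ and
\begin{equation}\label{over}
|x(t)-\bar x_z(t)|\le\Gamma|x(0)-z|,\qquad 0\le t\le\tau.
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app3}.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $\mathcal S$ be a specification on $[0,T]$, and let $K$ be a compact set of feasible states that satisfies Assumption~\ref{as}. There are a thin set $Z$ and a feedback $k\in\mathcal F(Z,T)$, vanishing for $t$ near $T$, such that:
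\begin{itemize}
\item[(i)] from every $x_0\in K$, some closed-loop solution meets $\mathcal S$;
\item[(ii)] from every $x_0\in K\setminus Z$, the closed-loop solution is unique and meets $\mathcal S$.
\end{itemize}
\end{Theorem}

\begin{proof}
Since (ii) follows from (i), we prove (i). We will use the following gluing fact. Given finitely many disjoint compact sets in space-time, and a smooth $U$-valued feedback near each, one smooth compactly supported $U$-valued feedback agrees with all of them near their sets. To obtain it, multiply by cutoffs with disjoint supports and add.

\emph{Step 1: Choice of constants.} Each $x\in K$ has a smooth control $w$ with $(x,w)\in\mathcal S$. By openness and compactness, there is one $\eta>0$ such that each $x\in K$ has a smooth $w^x\in\mathcal U$ for which
\begin{equation}\label{margin}
|x_0-x|\le\eta,\ \|u-w^x\|_{L^1}\le\eta\ \Rightarrow\ (x_0,u)\in\mathcal S.
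\end{equation}
Choose $\rho>0$ so that (A1) and (A2) hold on $K_{2\rho}$. Apply Lemma~\ref{lem:funnel} to $Q=K_{2\rho}$, with $2\tau<T$ and $2\tau\operatorname{diam}U\le\eta/2$. By Gronwall's inequality there is $\Lambda\ge1$ with
\[
|\bar x_z(t)-\bar x_{z'}(t)|\ge|z-z'|/\Lambda,\qquad 0\le t\le\tau.
\]
Next apply Lemma~\ref{lem:sort} with $R=24\Gamma\Lambda+10$, and use its feedback on $[0,t_1]$. Put $z_p=\Phi_{t_1}(p)$. As $\delta\to0$, the map $\Phi_{t_1}$ tends to the identity in $C^1$. We may therefore take $\delta$ so small that $t_1\le\tau$, $6\delta\le r$, $6L\delta\le\eta$, $B(z_p,\delta)\subset Q$, and
\begin{equation}\label{sep}
|x_p(t_1;x_0)-z_p|\le5\delta,\qquad |z_p-z_q|\ge R\delta/2
\end{equation}
for $x_0\in V_p$ and $q\ne p$.

From now on we consider only those $p$ for which $V_p$ meets $K$. Pick $x\in V_p\cap K$ and put $w_p=w^x$. Since $\operatorname{diam}V_p\le\eta$, \eqref{margin} reduces (i) to one requirement: for $x_0\in V_p\cap K$, the input along the continuation of $x_p(\cdot\,;x_0)$ must lie within $\eta$ of $w_p$ in $L^1$.

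\emph{Step 2: Disjoint reference trajectories.} Let $t_2=t_1+\tau$, and let $\varphi^p_t$ be the flow of the control $w_p$ from time $t_2$ to time $t$. For $p\ne q$, the pairs $(a,b)$ with $\varphi^p_t(a)=\varphi^q_t(b)$ for some $t\in[t_2,T]$ form the image of the smooth map
\[
(t,a)\mapsto\big(a,(\varphi^q_t)^{-1}\varphi^p_t(a)\big).
\]
This image is null in $\IR^{2n}$, because $n+1<2n$. The map $z\mapsto\bar x_z(\tau)$ is a diffeomorphism. Hence we can choose $\tilde z_p\in B(z_p,\delta)$ so that, with $a_p=\bar x_{\tilde z_p}(\tau)$, the points $\varphi^p_t(a_p)$ are distinct for every $t\in[t_2,T]$.

\emph{Step 3: Contraction and transport.} Fix $t_3\in(t_1,t_2)$. Continue the solutions $x_p(\cdot\,;x_0)$, $x_0\in V_p\cap K$, with the feedback $\kappa_{\tilde z_p}(t-t_1,x)$ on $[t_1,t_3]$ and with the control $w_p(t)$ on $[t_3,T]$. Their graphs form a compact tube for each $p$.

On $[t_1,t_3]$, by \eqref{over} and \eqref{sep}, tube $p$ lies within $6\Gamma\delta$ of $\bar x_{\tilde z_p}(t-t_1)$. These central curves are at least $(R/2-2)\delta/\Lambda>12\Gamma\delta$ apart. So the tubes are disjoint on this interval.

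If the feedback $\kappa_{\tilde z_p}$ were kept until $t_2$, every solution in tube $p$ would arrive at $a_p$. At time $t_3$ it therefore lies within $M(t_2-t_3)$ of $a_p$. On $[t_3,T]$ it then stays within $O(t_2-t_3)$ of $\varphi^p_{\max(t,t_2)}(a_p)$. By Step 2, the tubes are disjoint on $[t_3,T]$ once $t_3$ is close to $t_2$.

Glue separately on $[t_1,t_3]$ and on $[t_3,T]$. This gives one feedback $\hat k$ on $[0,T]$ that generates all these solutions. In tube $p$ the input equals $w_p$ after time $t_3\le2\tau$, so it lies within $\eta/2$ of $w_p$ in $L^1$.

\emph{Step 4: Smoothing in time.} Put $k=\omega(t)\hat k$. Here $\omega:[0,T]\to[0,1]$ is smooth, vanishes near $t_1$, $t_3$ and $T$, and equals $1$ outside a subset of $(t_1/2,T]$ of measure $\sigma$. On $[t_1/2,T]$ the map $\hat k$ is bounded and uniformly Lipschitz in $x$. Hence the solutions change by $O(\sigma)$ uniformly, and their inputs change by $O(\sigma)$ in $L^1$. For small $\sigma$ the requirement of Step 1 holds. Finally, $k\in\mathcal F(Z,T)$ by construction.
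\end{proof}

\begin{Remark}
Let $J=\int_0^T\ell(x,u)\,dt+\ell_T(x(T))$ with $\ell,\ell_T$ continuous. Its value function $J^*$ is continuous, so $\{J<J^*(x_0)+\varepsilon\}$ is a specification for which every state is feasible. Under Assumption~\ref{as}, one feedback in $\mathcal F(Z,T)$ is therefore $\varepsilon$-optimal at every point of $K\setminus Z$.
\end{Remark}

For Problem~\ref{P1} we also need a local condition at the target.

\begin{Assumption}\label{as2}
One of the following holds.
\begin{itemize}
\item[(a)] $S=\{h\le0\}$ is compact, $h$ is smooth, and $\min_{u\in U}(L_fh+L_gh\,u)<0$ on $\{h=0\}$.
\item[(b)] $S=\{0\}$, $f(0)=0$, (A2) holds at $0$, and for every $t>0$ the states reachable from $0$ at time $t$ form a neighborhood of $0$.
\end{itemize}
\end{Assumption}

Case (b) includes every equilibrium with controllable linearization.

\begin{Theorem}\label{thm:pt}
Let Assumptions~\ref{as} and~\ref{as2} hold, and let $T>T^*(K)$. There are a thin set $Z$ and a continuous feedback $k:[0,\infty)\times\IR^n\to U$ such that:
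\begin{itemize}
\item[(i)] every $x_0\in K$ has a closed-loop solution that satisfies \eqref{goal}, and for $x_0\notin Z$ it is the only solution;
\item[(ii)] $k$ is smooth except on $\{0\}\times Z$ and, in case (b), at the point $(T,0)$;
\item[(iii)] $\|\partial_xk(t,x)\|\le C/t$ for $0<t\le T/2$ and some $C$.
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{Case (a).} A partition of unity gives a smooth $\kappa:\IR^n\to U$ with $L_fh+L_gh\,\kappa<0$ on $\{h=0\}$. Under $\kappa$, a solution from $S$ lies in $\{h<0\}$ at all later times. Each state of $K$ can reach $S$ before $T$ and then follow $\kappa$. So, for some $\varepsilon>0$, it is feasible for the specification
\[
x([0,T])\subset O,\qquad h(x(T))<-\varepsilon.
\]
The feasible sets are open and increase as $\varepsilon\downarrow0$, so one $\varepsilon$ serves for all of $K$. Apply Theorem~\ref{thm:main}. For $t\ge T$ put $k=\omega(t)\kappa(x)$, where $\omega$ vanishes near $T$ and rises smoothly to $1$. If it rises fast enough, $h$ stays negative until $\omega=1$, and hence forever.

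\emph{Case (b).} Choose $\sigma>0$ with $3\sigma<T-T^*(K)$ and $B(0,M\sigma)\subset O$. Let $Q$ be a closed ball about $0$ on which (A2) holds and whose points are reachable from $0$ at time $\sigma$. Apply Lemma~\ref{lem:funnel} with $\tau\le\sigma$ and $B(0,M\tau)\subset Q$. Solving backward from $0$ under $\bar u$ gives $z\in Q$ with $\bar x_z(\tau)=0$.

Put $T'=T-\tau$, and consider on $[0,T']$ the specification
\[
x([0,T'])\subset O,\qquad |x(T')-z|<r/2.
\]
Every state of $K$ is feasible: steer it to $0$ by time $T^*(K)+\sigma$, wait there, and move to $z$ during $[T'-\sigma,T']$. Apply Theorem~\ref{thm:main} on $[0,T']$.

For $t\ge T'$ put $k=\omega(t)\kappa_z(t-T',x)$, where $\omega$ vanishes near $T'$ and rises smoothly to $1$. Let it rise fast enough. By continuous dependence, each solution with $|x(T')-z|<r/2$ then coincides, from time $T'+\tau/2$ on, with a solution of Lemma~\ref{lem:funnel} that starts within $r$ of $z$. Thus $x(T)=0$, and $x(t)\in B(0,M\sigma)\subset O$ on $[T',T]$. For $t\ge T$ we have $k=0$, so the state remains at $0$.
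\end{proof}

\begin{Remark}
As in \cite{gap}, \eqref{goal} asks for arrival and does not include Lyapunov stability. Stability can be added in case (b) if $0\in K$ and the fields $\mathrm{ad}_f^jg_i$ span $\IR^n$ at every point of $K$, as they do for controllable linear systems. The zero control is then regular near $K$ on every interval, so we can take $\bar u=0$ and $z=0$. In Appendix~\ref{app1} choose $P$ to contain $0$, and take $w_0=0$ and $\tilde z_0=0$. Step 2 remains valid, since the points $a_q$ whose trajectories hit $0$ lie on a curve. Now $0\notin Z$ and $k(t,0)=0$. Smoothness up to time $T'+\tau/2$, followed by \eqref{over}, gives $\sup_{t\ge0}|x(t)|\le C|x_0|$ for small $x_0$.
\end{Remark}

\section{Example}\label{sec:ex}

We now show that the initial singularity cannot be avoided. Consider the Duffing oscillator
\begin{equation}\label{duff}
\dot x_1=x_2,\qquad\dot x_2=x_1-x_1^3+u,\qquad|u|\le u_M,
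\end{equation}
with $0<u_M<3/8$, $S=\{(1,0)\}$, $O=\IR^2$ and $K=B(0,1)$. The energy $E=x_2^2/2+(x_1^2-1)^2/4$ satisfies $\dot E\le u_M\sqrt{2E}$, so the standing hypotheses hold.

\begin{Theorem}\label{thm:sharp}
For \eqref{duff} the following hold.
\begin{itemize}
\item[(i)] $T^*(K)<\infty$, and Theorem~\ref{thm:pt} applies, after a translation, for every $T>T^*(K)$.
\item[(ii)] Let $T>0$ be arbitrary. Let $k:(0,T)\times\IR^2\to[-u_M,u_M]$ be measurable in $t$ and continuous in $x$. Call $x_0$ \emph{good} if its Carath\'eodory solution on $[0,T]$ is unique and ends in $S$. The points of $K$ that are not good have positive one-dimensional Hausdorff measure.
\item[(iii)] Suppose also that $k$ is Lipschitz in $x$ on each bounded set, locally uniformly in $t\in(0,T)$, with constant at most $c/t$ for small $t$, where $c<1$. Then from some nonempty open subset of $K$, no solution is in $S$ at time $T$.
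\end{itemize}
\end{Theorem}

\begin{proof}
(i) We have $g=(0,1)$ and $[f,g]=(-1,0)$, and the linearization at $(1,0)$ is controllable. So Assumptions~\ref{as} and~\ref{as2}(b) hold. Periodic points of the drift are dense. A bracket-generating control-affine system on $\IR^n$, with $0$ in the interior of $U$ and a dense set of recurrent points for the drift, is controllable \cite[Ch.~8]{as}. Hence each state can be steered to $(1,0)$. The same control takes nearby states into a neighborhood from which $(1,0)$ can be reached in unit time. Thus $T_{\min}$ is locally bounded, and $T^*(K)<\infty$.

(ii) We use a Wa\.zewski argument, as in \cite{polekhin}. For $|b|\le1/4$, the segment
\[
J_b=\{(a,a+b):|a|<1/2\}
\]
lies in the interior of $K$. Suppose that all its points are good. By uniqueness and the Arzel\`a--Ascoli theorem, their solutions depend continuously on $a$.

Each of these solutions first reaches $|x_1|=1/2$ at some time $t^*\in(0,T)$. Since $u_M<3/8$, we have $\ddot x_1>0$ near $x_1=1/2$ and $\ddot x_1<0$ near $x_1=-1/2$. It follows that $x_2(t^*)\ne0$, since otherwise $|x_1|>1/2$ just before $t^*$. The exit is thus transversal, and its side is locally constant in $a$.

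For $a$ near $1/2$ we have $x_2(0)\ge1/5$, and the exit is on the right. For $a$ near $-1/2$ it is on the left. This contradicts the connectedness of $J_b$. So every $J_b$ contains a point that is not good. The Lipschitz map $x\mapsto x_2-x_1$ sends these points onto $[-1/4,1/4]$, which proves (ii).

(iii) We argue as in Nagumo's uniqueness theorem \cite{nagumo}. Two solutions from the same point satisfy $|x(t)-y(t)|\le2Mt$. For $0<t<t'$ with $t'$ small, Gronwall's inequality gives
\[
|x(t')-y(t')|\le2Mt\,e^{Ct'}(t'/t)^c .
\]
The right side tends to $0$ as $t\to0$. Solutions are therefore unique, and $x(T)$ is continuous in $x_0$. By the proof of (ii), $x(T)\notin S$ for some interior point of $K$. The same then holds on a neighborhood of that point.
\end{proof}

The failure on an open set uses only the continuous dependence of the trajectory on $x_0$. It therefore affects every controller with this property, including controllers with memory, however their gain behaves as $t\to T$. For \eqref{duff}, no such controller meets any deadline from almost every state of $K$. An initial gain of order $1/t$ does so for every deadline above $T^*(K)$.

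\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{as}, a continuous memoryless feedback that is smooth after the initial instant meets any open-loop feasible open specification, from all states of a compact set outside finitely many quadrics. For the targets of Assumption~\ref{as2}, this gives prescribed-time convergence for every deadline above the open-loop minimum time. The Duffing oscillator shows that the order $1/t$ is optimal in general. We have not treated the borderline deadline $T=T^*(K)$. We also give no bound on the constant in \eqref{gain} or on the tolerance to measurement noise, and both would matter in an implementation.

\begin{thebibliography}{99}
\bibitem{song} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, 2017.
\bibitem{gap} K. Garg, E. Arabi, and D. Panagou, ``Prescribed-time convergence with input constraints: A control Lyapunov function based approach,'' arXiv preprint, 2019.
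\bibitem{tubes} D. Gadginmath, A. Allibhoy, and F. Pasqualetti, ``Constricting tubes for prescribed-time safe control,'' arXiv:2603.17003, 2026.
\bibitem{xie} Q. Xie and B. Zhou, ``Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback,'' arXiv:2609.07281, 2026.
\bibitem{clss} F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\bibitem{ab} F. Ancona and A. Bressan, ``Nearly time optimal stabilizing patchy feedbacks,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 24, 2007.
\bibitem{bp} A. Bressan and F. S. Priuli, ``Nearly optimal patchy feedbacks for minimization problems with free terminal time,'' arXiv:0708.3897, 2007.
\bibitem{ela} K. Elamvazhuthi, ``Flow matching for measure transport and feedback control of control-affine systems,'' arXiv:2510.02706, 2025.
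\bibitem{coron95} J.-M. Coron, ``On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law,'' \emph{SIAM J. Control Optim.}, vol. 33, 1995.
\bibitem{rifford} L. Rifford, ``The stabilization problem: AGAS and SRS feedbacks,'' in \emph{Optimal Control, Stabilization and Nonsmooth Analysis}. Springer, 2004.
\bibitem{bb} P. Bernard and B. Buffoni, ``Optimal mass transportation and Mather theory,'' \emph{J. Eur. Math. Soc.}, vol. 9, 2007.
\bibitem{sw} Y. Solomon and B. Weiss, ``Dense forests and Danzer sets,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 49, 2016.
\bibitem{sontag} E. D. Sontag, ``Universal nonsingular controls,'' \emph{Systems Control Lett.}, vol. 19, 1992.
\bibitem{coron94} J.-M. Coron, ``Linearized control systems and applications to smooth stabilization,'' \emph{SIAM J. Control Optim.}, vol. 32, 1994.
\bibitem{sj} H. J. Sussmann and V. Jurdjevic, ``Controllability of nonlinear systems,'' \emph{J. Differential Equations}, vol. 12, 1972.
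\bibitem{as} A. A. Agrachev and Y. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{polekhin} I. Polekhin, ``On topological obstructions to global stabilization of an inverted pendulum,'' \emph{Systems Control Lett.}, vol. 113, 2018.
\bibitem{nagumo} M. Nagumo, ``Eine hinreichende Bedingung f\"ur die Unit\"at der L\"osung von Differentialgleichungen erster Ordnung,'' \emph{Japan. J. Math.}, vol. 3, 1926.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:sort}}\label{app1}

\begin{proof}
We divide $K$ into long needles aligned with $g_1$, whose centers are far apart compared with their width. Each needle is then shortened toward its center. Constants in $O(\cdot)$ may depend on $f,g,K,\rho,R$, but not on $\delta$, the time or the points involved.

\emph{Step 1: Centers.} For $x\in K_\rho$ put $\nu_x=g_1(x)/|g_1(x)|$ and
\[
N_x=I-(1-L^{-2})\nu_x\nu_x^\top,\qquad\|\xi\|_x^2=\xi^\top N_x\xi.
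\]
Then $|\xi|/L\le\|\xi\|_x\le|\xi|$. If $|x-y|\le10L\delta$, then $\nu_x-\nu_y$ and $N_x-N_y$ are $O(\delta)$. For small $\delta$ the two norms therefore agree within a factor $2$.

Let $P$ be a maximal subset of $K_\rho$ whose distinct points satisfy
\[
|p-q|\ge R\delta,\qquad\max\{\|p-q\|_p,\|p-q\|_q\}\ge\delta.
\]
It is finite. We claim that every $x\in K$ has some $p\in P$ with
\begin{equation}\label{cover}
\|x-p\|_p<3\delta.
\end{equation}

Consider the segment $\Sigma=\{x+a\nu_x:|a|\le L\delta\}$, which lies in $K_\rho$ for small $\delta$. The points of $P$ within distance $R\delta$ of $\Sigma$ satisfy $\|p-x\|_x\le(R+1)\delta$, and they are $\delta/2$-separated in $\|\cdot\|_x$. By comparison of volumes there are at most $(4R+5)^n$ of them. Their balls $B(p,R\delta)$ cover a part of $\Sigma$ of length at most $2R\delta(4R+5)^n<2L\delta$.

Hence some $y\in\Sigma$ has distance at least $R\delta$ from $P$. By maximality, $\|y-p\|_p<\delta$ for some $p\in P$. Then $|x-p|\le2L\delta$, so $\|x-y\|_p\le2\|x-y\|_x\le2\delta$. This proves \eqref{cover}.

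\emph{Step 2: Cells.} Put $c_p(x)=\delta^{-2}\|x-p\|_p^2$. For $0\le\gamma\le1$ define
\[
V_p^\gamma=\{x:\ c_p\le9+\gamma,\ \ c_p\le c_q+\gamma\ \ \forall q\ne p\},
\]
and let $V_p=V_p^0$. The cells $V_p\subset B(p,3L\delta)$ cover $K$ by \eqref{cover}. On $V_p^\gamma$ we have $\|x-p\|_p\le4\delta$, and hence $|x-p|\le4L\delta$.

Let $Z$ be the set of points that lie in some $V_p$ and satisfy one of its defining inequalities with equality. The polynomials $c_p-9$ and $c_p-c_q$ are nonzero, so $Z$ is thin.

\emph{Step 3: Motion of one cell.} Take $u=ve_1$ and $y=\Phi_{-t}(x)$. Then $\dot y=b(t,y)v$, where $b$ is smooth and $b(0,\cdot)=g_1$. Put $s=t^2/\delta$, so that $s$ runs over $[0,\log L]$ as $t$ runs over $[0,t_1]$. Let $\psi^p_t$ be the flow generated by the smooth feedback
\[
v_p(t,y)=-\frac{2t}{\delta}\,\frac{\ip{\nu_p}{y-p}}{|g_1(p)|}.
\]
While $|y-p|\le5L\delta$, we have $b/|g_1(p)|=\nu_p+O(\delta^{1/2})$, and so
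\[
dy/ds=-\nu_p\nu_p^\top(y-p)+O(\delta^{3/2}).
\]
Let $A_p(s)=I-(1-e^{-s})\nu_p\nu_p^\top$, which has norm at most $1$. For $|x-p|\le4L\delta$, variation of constants gives
\begin{equation}\label{flow}
\psi^p_t(x)=p+A_p(s)(x-p)+O(\delta^{3/2}s),
\end{equation}
and for small $\delta$ the solution does remain in $B(p,5L\delta)$. Since $|A_p(\log L)\xi|=\|\xi\|_p$, we obtain
\begin{equation}\label{end}
\psi^p_{t_1}(V_p)\subset B(p,4\delta).
\end{equation}

\emph{Step 4: The cells move apart.} Put $\varepsilon=1/(2L^2)$, so that $\varepsilon s\le1$. We claim that, for small $\delta$ and $0<t\le t_1$, the sets $\psi^p_t(V_p^{\varepsilon s})$ are pairwise disjoint.

Suppose that $\psi^p_t(x)=\psi^q_t(x')$ with $p\ne q$, $x\in V_p^{\varepsilon s}$ and $x'\in V_q^{\varepsilon s}$. Then $|p-q|\le10L\delta$, so $A_q(s)=A_p(s)+O(\delta s)$. Write $\nu=\nu_p$ and $d=\ip{\nu}{p-q}$. Using \eqref{flow} and $A_p(s)^{-1}=I+(e^s-1)\nu\nu^\top$, we get
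\begin{equation}\label{diff}
x'-x=(e^s-1)\,d\,\nu+O(\delta^{3/2}s).
\end{equation}

The components of $p-x$, $x-x'$ and $x'-q$ orthogonal to $\nu$ have norms at most $4\delta$, $O(\delta^{3/2})$ and $4\delta+O(\delta^2)$, respectively. The orthogonal component of $p-q$ thus has norm at most $9\delta$. Since $|p-q|\ge10\delta$, it follows that $|d|\ge\delta$.

Let $D=c_q-c_p$. The definition of the enlarged cells gives $D(x)\ge-\varepsilon s$ and $D(x')\le\varepsilon s$. Hence
\begin{equation}\label{up}
D(x')-D(x)\le s/L^2.
\end{equation}
On the segment from $x$ to $x'$,
\[
\nabla D=2\delta^{-2}N_p(p-q)+O(1).
\]
In particular $\nabla D=O(\delta^{-1})$ there. Also $\ip{\nu}{N_p(p-q)}=d/L^2$. By \eqref{diff},
\begin{align*}
D(x')-D(x)&=\frac{2(e^s-1)d^2}{L^2\delta^2}+O(\delta^{1/2}s)\\
&\ge\big(2L^{-2}-O(\delta^{1/2})\big)s.
\end{align*}
For small $\delta$ this contradicts \eqref{up}, and the claim follows.

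\emph{Step 5: The feedback.} Let $\beta:\IR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $t>0$ and $x=(\psi^p_t)^{-1}(y)$, define
\[
\chi_p(t,y)=\beta\Big(\frac{9-c_p(x)}{\varepsilon s}\Big)\prod_{q\ne p}\beta\Big(\frac{c_q(x)-c_p(x)}{\varepsilon s}\Big).
\]
This function equals $1$ on $\psi^p_t(V_p)$ and vanishes outside $\psi^p_t(V_p^{\varepsilon s})$. Put $v=\sum_p\chi_pv_p$ for $t>0$, and $v(0,\cdot)=0$. By Step 4, at most one $\chi_p$ is nonzero at any point. Hence $t\mapsto\psi^p_t(x_0)$ is a closed-loop solution for every $x_0\in V_p$.

Where $\chi_p\ne0$ we have $|y-p|\le5L\delta$, so $v=O(t)$. Thus $v$ is continuous, and $ve_1\in U$ for small $\delta$. Now fix $\delta$. Then $|\nabla\chi_p|\le C/t^2$ and $|\nabla v_p|\le Ct$, which gives $|\nabla v|\le C/t$.

Let $x\notin Z$. For each $p$, either all inequalities defining $V_p$ are strict at $x$, or one of them is violated. So each $\chi_p$ is constant near $(0,x)$, and $v$ is smooth there.

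The feedback $k(t,x)=v(t,\Phi_{-t}(x))e_1$ therefore belongs to $\mathcal F(Z,t_1)$. By \eqref{end}, the solutions $x_p(t;x_0)=\Phi_t(\psi^p_t(x_0))$ have the required property.
\end{proof}

\section{Proof of Lemma \ref{lem:reg}}\label{app2}

\begin{proof}
Results of this kind are due to Sontag \cite{sontag} and Coron \cite{coron94}. We give a direct proof of the form needed here. By multilinearity, (A2) remains true with $X_j\in\{f,f+\varepsilon g_1,\dots,f+\varepsilon g_m\}$. We use these brackets, and piecewise constant controls with values in $\{0,\varepsilon e_1,\dots,\varepsilon e_m\}$. Call a solution $\lambda$ of \eqref{adj} \emph{singular} if $g^\top\lambda\equiv0$.

We claim that for each bracket $Y$ and each $\eta\in(0,1)$ there is a control $u_{Y,\eta}$, of duration at most $\eta$, such that for every initial state each singular $\lambda$ satisfies
\[
|\ip{\lambda(0)}{Y(x(0))}|\le\eta|\lambda(0)|.
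\]
For $Y=g_i$ any short control will do. Suppose the claim holds for $Y$, and consider $[X,Y]$. Apply $u_{Y,\eta'}$, then follow $X$ for a time $\Delta$, and then apply $u_{Y,\eta'}$ again. Let $\lambda$ be singular with $|\lambda(0)|=1$.

The function $\ip{\lambda}{Y}$ is Lipschitz in time, and it is $O(\eta')$ at the start of each copy of $u_{Y,\eta'}$. So it is $O(\eta')$ at both ends of the middle interval. On that interval its derivative is $\ip{\lambda}{[X,Y]}$, which is therefore $O(\eta'/\Delta)$ at some time. This last function is also Lipschitz, so at time $0$ it is $O(\eta'/\Delta+\Delta+\eta')$. Choosing $\Delta$ small and then $\eta'$ small proves the claim.

By compactness there are brackets $Y_1,\dots,Y_N$ and $c>0$ such that $\max_j|\ip{\lambda}{Y_j(x)}|\ge c|\lambda|$ on $Q$. Concatenate the controls $u_{Y_j,\eta}$. For $x(0)\in Q$ and $\lambda$ singular, the claim and the Lipschitz bounds give
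\[
c|\lambda(0)|\le O(N\eta)\,|\lambda(0)|.
\]
For small $\eta$ this forces $\lambda=0$, and the total duration is at most $\sigma$. Extended by zero to $[0,\sigma]$, the concatenation is regular at every point of $Q$.

Regularity means that the controllability Gramian is positive definite. For uniformly bounded controls, the Gramian is continuous in $(x,u)\in Q\times L^1$. Regularity on all of $Q$ therefore persists under small $L^1$ perturbations. A close smooth approximation supported in $(0,\sigma)$ gives $\bar u$, and the same persistence gives $\mu$.
\end{proof}

\section{Proof of Lemma \ref{lem:funnel}}\label{app3}

\begin{proof}
\emph{Step 1: A family of extremals.} Take $\tau$ so small that (A2) holds on $Q'=Q_{2M\tau}$, and take $a>0$ with $B(0,a)\subset U$. For $j\ge0$ let
\[
I_j=[\tau(1-2^{-j}),\ \tau(1-2^{-j-1})].
\]
On $I_j$ let $\bar u$ be the control of Lemma~\ref{lem:reg} for $Q'$, with amplitude at most $a2^{-j-1}$ and margin $\mu_j$. Choose a smooth $w>0$ on $[0,\tau)$ with $w\le\min\{\mu_j,a2^{-j-1}\}$ on $I_j$. Put $\bar u(\tau)=0$ and $w(\tau)=0$.

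Consider the Hamiltonian
\[
H(t,x,\lambda)=\ip{\lambda}{f+g\bar u}+\tfrac12w\,|g^\top\lambda|^2.
\]
Its equations $\dot x=H_\lambda$, $\dot\lambda=-H_x$ are \eqref{sys} and \eqref{adj} with $u=\bar u+wg^\top\lambda$. Solve them backward from $x(\tau)=\bar x_z(\tau)$, $\lambda(\tau)=\ell$, and denote the state by $x(t;\ell)$. Thus $x(t;0)=\bar x_z(t)$.

As long as $|g^\top\lambda|\le1$, we have $u\in U$ and $|\lambda|\le C|\ell|$. So for $|\ell|<r_1$, with $r_1$ small and independent of $z$, these bounds hold on all of $[0,\tau]$. The trajectory then stays in $Q'$. On $I_j$ we have $|u|\le a2^{-j}$ and $|u-\bar u|\le\mu_j$. In particular, $u$ is regular on every $I_j$.

\emph{Step 2: The extremals do not meet before $\tau$.} We claim that, after $r_1$ is reduced, $\ell\mapsto x(t_0;\ell)$ is an injective immersion for every $t_0<\tau$.

Let $(\xi,\pi)$ be the difference of two extremals, or the derivative of the family in some direction of $\ell$. In both cases $\xi(\tau)=0$ and
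\[
\dot\xi=A\xi+G\pi,\qquad\dot\pi=-F\xi-A^\top\pi.
\]
Here $A$, $G$, $F$ are $H_{\lambda x}$, $H_{\lambda\lambda}$, $H_{xx}$, averaged in the first case over the segment joining the two extremals. The matrices $A$ and $G\ge0$ are bounded, and $F=O(r_1)$.

Suppose that $\xi(t_0)=0$. We must show that $\pi(\tau)=0$. Put $\mathcal I=\int_{t_0}^\tau\ip{G\pi}{\pi}\,dt$. Since $|G\pi|^2\le\|G\|\ip{G\pi}{\pi}$, Gronwall's inequality gives $\sup_{[t_0,\tau]}|\xi|^2\le C\mathcal I$. Integrating $\frac{d}{dt}\ip{\pi}{\xi}$ over $[t_0,\tau]$ yields
\[
\mathcal I=\int_{t_0}^\tau\ip{F\xi}{\xi}\,dt\le Cr_1\mathcal I,
\]
with $C$ independent of $t_0$, $z$ and $r_1$. For small $r_1$ we conclude that $\mathcal I=0$ and $\xi\equiv0$ on $[t_0,\tau]$.

Then $G=wgg^\top$ along a single trajectory, so $g^\top\pi=0$ on $[t_0,\tau)$. In the first case, the two extremals therefore have the same input there. The matrix $A$ differs from $\partial_x(f+gu)$, computed with $u$ frozen, by a matrix whose range lies in that of $g$. Hence $\pi$ solves \eqref{adj}. Regularity on some $I_j\subset[t_0,\tau)$ gives $\pi\equiv0$, which proves the claim.

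\emph{Step 3: The feedback.} By Step 2, $(t,\ell)\mapsto(t,x(t;\ell))$ is a diffeomorphism from $[0,\tau)\times\{|\ell|<r_1\}$ onto a relatively open set $W\subset[0,\tau)\times\IR^n$. The inputs of the extremals thus define a smooth $U$-valued feedback on $W$, whose solutions are the curves $x(\cdot\,;\ell)$.

The inverse function theorem and the compactness of $Q$ give $r>0$, independent of $z$, such that each $x_0\in B(z,r)$ equals $x(0;\ell)$ with $|\ell|\le C|x_0-z|<r_1$. Since $|x(t;\ell)-\bar x_z(t)|\le C|\ell|$, we obtain \eqref{over}.

The graphs of these solutions over $[0,\tau)$ form a relatively closed subset of $[0,\tau)\times\IR^n$. It lies in the open set
\[
W\cap\{|x-\bar x_z(\tau)|<(M+1)(\tau-t)\}.
\]
Multiply the feedback by a smooth cutoff that is supported in this open set and equals $1$ near the graphs, and extend it by zero. The result $\kappa_z$ is smooth except at $(\tau,\bar x_z(\tau))$. It is continuous at that point too, because $|\kappa_z|\le a2^{-j}$ on $I_j\times\IR^n$.
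\end{proof}

\end{document}
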